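# Doubly Robust Versions of Arbitrary Trial Estimators and Tests under Treatment and Outcome Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust methods are usually derived one estimand at a time, from an influence function or a loss. We give one construction for any square-integrable scalar or Hilbert-valued estimator, any test, and any confidence set designed for a randomized trial. We assume no unmeasured confounding, treatment overlap, independently fitted nuisance models, and *outcome overlap*: the fitted outcome density is at most a constant multiple of the true one, and the product of the two relative nuisance errors is at most one half in absolute value. From $n$ observational records, the construction reproduces the mean of the given statistic in a trial of size proportional to $n$, with no larger variance. The law of that trial differs from the target only by the product of the nuisance errors. No differentiability or stability is required. We also prove a converse for estimands defined by the two marginal outcome distributions. For every such estimand and model, the structure-agnostic minimax risk is bounded on both sides by that of a trial with an explicit sampling bias, up to constant factors in the sample size and the bias. For nonconstant estimands that are Lipschitz in total variation over all distributions, this risk is of the order of the trial minimax risk plus the product of the errors. The construction need not be computationally efficient.

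**Keywords:** Causal inference; double robustness; minimax risk; target trial; win probability.

## 1. Introduction

A trial with repeated ordinal outcomes can be analyzed in many ways. Investigators may compare the arms at each visit, rank whole trajectories, search over visit weights, or bound the proportion of participants who benefit. Several of these estimands are not smooth, and their best estimators need not be averages or risk minimizers. With observational data, one would like to run the analysis planned for the target trial (Hernán and Robins, 2016) and remain protected when either the propensity model or the outcome model is wrong. We ask which analyses admit this protection, and what it costs.

Existing answers rely on the form of the analysis. Augmented inverse-probability weighting (AIPW) applies to estimating functions (Robins et al., 1994; van der Laan and Robins, 2003). Related constructions cover U-statistics of fixed order (Schisterman and Rotnitzky, 2001; Mao, 2018) and risk minimization (Foster and Syrgkanis, 2023; Luedtke and Fukumizu, 2025). The existence of doubly robust estimating or influence functions is studied by Robins and Rotnitzky (2001), Rotnitzky et al. (2021), and Escanciano and Gazzei (2026). Weighted resampling accommodates arbitrary tests but needs accurate weights (Thams et al., 2023). Structure-agnostic lower bounds, which assume only that the nuisance fits have a given accuracy, are known for smooth functionals such as the average treatment effect (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

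Our starting point is an observation of Liu, Kudela, Gamalo and Kundu (2026, Appendix B.3). They estimate a win probability by multiplying two AIPW distributions. This retains a product of corrections that the one-step estimator omits, and it removes a rate condition on the outcome model alone. We retain the products of all orders, up to an order proportional to the sample size. The resulting signed weights can be exponentially large, but we show that averaging over subsamples controls the variance completely.

The paper has four results, under the assumptions of Section 2.

1. Every square-integrable trial estimator has a doubly robust version (Theorem 1). When both fits are uniformly accurate, the sample-size constant is asymptotically the best possible.
2. For every marginal estimand, the observational minimax problem is equivalent, up to constants, to a trial problem with sampling bias (Theorem 2). This characterizes which such estimands admit doubly robust estimation at a given rate.
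3. Every test and confidence set has a doubly robust version. It preserves error probabilities below $1/8$ asymptotically when the product of the errors is $o(n^{-1/2})$ in $L_2$ (Theorem 3).
4. The construction extends to time-varying treatments and dropout under analogous conditions (Proposition 3).

The variance calculation combines the decomposition of Hoeffding (1948) with tensorization of an $L_2$ inequality. Such tensorization is familiar from maximal correlation and channel comparison (Witsenhausen, 1975; Makur and Polyanskiy, 2018). Products of signed unbiased estimates are also used in quantum state estimation (Huang et al., 2020). Our lower bound uses hidden random signs, as in Robins et al. (2009).

Section 2 defines the setting. Sections 3 and 4 treat estimation and inference, Section 5 returns to longitudinal outcomes, and Section 6 discusses limitations. Proofs are in the appendices.

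## 2. Target estimands and identification

We observe independent copies $O_1,\ldots,O_n$ of $O=(X,A,Y)\sim P$, with covariates $X$, treatment $A\in\{0,1\}$, and outcome $Y$. The leading example is an ordinal trajectory $Y\in\{1,\ldots,K\}^T$, but $X$ and $Y$ may take values in any standard Borel spaces. Let $\pi_a(x)=P(A=a\mid X=x)$, and let $q_a(\cdot\mid x)$ be the law of $Y$ given $A=a$ and $X=x$.

**Assumption 1 (Identification).** The potential outcomes satisfy $Y=Y^A$ and $(Y^0,Y^1)\perp A\mid X$. For some $\varepsilon\in(0,1/2]$, we have $\pi_a(X)\ge\varepsilon$ for $a=0,1$.

In the target trial, a fair coin $A^*$ assigns treatment. Under Assumption 1, a trial record $Z=(X,A^*,Y^{A^*})$ has law
$$
Q(dx,a,dy)=\tfrac12P_X(dx)\,q_a(dy\mid x),
$$
and $Y^a$ has law $p_a=\int q_a(\cdot\mid x)P_X(dx)$. We write $E_Q$ for expectation over independent records from $Q$.

The fits $\widehat\pi_a\ge\varepsilon$ and $\widehat q_a$ come from independent data and are treated as fixed. Under cross-fitting, the results apply within each fold, conditionally on its training sample. Define the relative errors
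$$
\delta_\pi(x,a)=\frac{\pi_a(x)}{\widehat\pi_a(x)}-1,\qquad
\delta_q(x,a,y)=1-\frac{d\widehat q_a(\cdot\mid x)}{dq_a(\cdot\mid x)}(y).
$$

**Assumption 2 (Outcome overlap).** For some $\Lambda\ge1$, almost surely:

(i) $\widehat q_a(\cdot\mid X)\le\Lambda\,q_a(\cdot\mid X)$ as measures;

(ii) $|\delta_\pi\delta_q|\le1/2$.

Part (i) holds, for example, when the true category probabilities are bounded below. Given (i), part (ii) holds as soon as either relative error is uniformly small. With norms taken under $Q$, put
$$
e_\pi=\|\delta_\pi\|_2,\qquad e_q=\|\delta_q\|_2,\qquad
\chi=\|\delta_\pi\delta_q\|_2\le\|\delta_\pi\|_4\|\delta_q\|_4 .
$$

## 3. Estimation

### 3.1 The augmented measure

For a function $f$ of a trial record, write $\widehat q_af(x)=\int f(x,a,y)\,\widehat q_a(dy\mid x)$. The usual AIPW transformation defines a signed measure $\nu_O$ of total mass one:
$$
\nu_Of=\frac12\sum_{a=0}^1\widehat q_af(X)+\frac{f(X,A,Y)-\widehat q_Af(X)}{2\widehat\pi_A(X)}. \tag{1}
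$$
Let $\nu^0_O$ denote (1) with the true nuisance functions.

**Proposition 1 (Mean and second moment).** Under Assumptions 1 and 2, $\widetilde Q=E\nu_O$ is a probability measure, with
$$
\frac{d\widetilde Q}{dQ}=1+\delta_\pi\delta_q,\qquad \|\widetilde Q-Q\|_1\le e_\pi e_q. \tag{2}
$$
Moreover,
$$
E(\nu_Of)^2\le\Gamma\,\widetilde Qf^2\qquad\text{for all }f\in L_2(\widetilde Q) \tag{3}
$$
holds with $\Gamma=8\Lambda/\varepsilon^2$. If $|\delta_\pi|,|\delta_q|\le\eta\le1/2$, it also holds with $\Gamma=(1+C_\varepsilon\eta)/(2\varepsilon)$, where $C_\varepsilon$ depends only on $\varepsilon$.

In particular, $\widetilde Q=Q$ if either fit is correct. Below, $\Gamma$ is any constant satisfying (3).

### 3.2 Bias, variance and efficiency

Let $S(Z_1,\ldots,Z_m)$ be any statistic for a trial with $m\le n$ participants. Any external randomization in $S$ is first averaged out. Its *doubly robust version* is
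$$
\widehat S=\frac{(n-m)!}{n!}\sum_{i_1,\ldots,i_m\ \text{distinct}}\int S(z_1,\ldots,z_m)\,\nu_{O_{i_1}}(dz_1)\cdots\nu_{O_{i_m}}(dz_m). \tag{4}
$$
For example, take $m=2$ and $S=4A_1^*(1-A_2^*)\,w(Y_1,Y_2)$, where $w$ is a win score. Then (4) is the category-AIPW estimator of Liu et al. (2026) with its diagonal terms removed.

For Hilbert-valued statistics, variance means expected squared distance from the mean.

**Theorem 1 (Arbitrary estimators).** Suppose Assumptions 1 and 2 hold and $\rho=\Gamma m/n\le1$. Let $S$ take values in a separable Hilbert space, with $E_Q\|S\|^2<\infty$.

(i) *Bias and variance.*
$$
E\widehat S=E_{\widetilde Q}S,\qquad \operatorname{Var}(\widehat S)\le\rho\operatorname{Var}_{\widetilde Q}(S).
$$
Hence $E\|\widehat S-\theta\|^2\le E_{\widetilde Q}\|S-\theta\|^2$ for every $\theta$.

(ii) *Efficiency.* Fix $P$, $\varepsilon$ and $\Lambda$. Let $m\asymp n$, $e_\pi+e_q\to0$ and $\chi=o(n^{-1/2})$. Suppose $S$ is scalar and
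$$
S=\theta+\frac1m\sum_{i=1}^mf(Z_i)+R_m,\qquad Qf=0,\quad Qf^2<\infty,\quad E_QR_m^4=o(m^{-2}).
$$
Then $\widehat S-\theta=n^{-1}\sum_i\nu^0_{O_i}f+o_p(n^{-1/2})$. If $f$ is a gradient of the estimand in the trial model, then $\nu_O^0f$ is its efficient influence function in the nonparametric observational model.

Thus, if either fit is correct, $\widehat S$ has the bias of $S$ in the target trial and no larger variance. Part (ii) gives efficiency even though (4) never uses $f$.

With uniformly accurate fits, Proposition 1 allows $m=(2\varepsilon-o(1))n$. No mean-preserving construction improves this constant. To see this, take no covariates, $\pi_1=\varepsilon$, and a binary outcome, and let $S$ be the trial average of $A^*(Y-1/2)$. When the treated mean is $1/2$, its variance is $1/(8m)$. The Cramér–Rao bound for estimating its expectation from the observational data is $1/(16\varepsilon n)$.

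### 3.3 Minimax risk of marginal estimands

Let $\mathcal P$ be any model for the pair $p=(p_1,p_0)$, and let $\theta$ be any map from $\mathcal P$ to a separable Hilbert space. Both may depend on $n$. Fix $\varepsilon\le1/4$, $\Lambda\ge2$, and radii $\eta_\pi,\eta_q\in[0,1]$.

The structure-agnostic minimax risk is
$$
R_n^{\rm obs}(\eta_\pi,\eta_q)=\sup_{\mathcal X,\widehat\pi,\widehat q}\ \inf_{\widehat\theta}\ \sup_P\ \{E\|\widehat\theta-\theta(p)\|^2\}^{1/2}.
$$
The outer supremum is over covariate spaces and fits. The inner one is over laws satisfying Assumptions 1 and 2 with $p\in\mathcal P$, $e_\pi\le\eta_\pi$ and $e_q\le\eta_q$.

We compare this with a problem that has no covariates or nuisance fits. A *biased trial* observes $m$ independent outcomes from each of two probability measures $\widetilde p_a=(1+h_a)p_a$. Here $p\in\mathcal P$, and the unknown function $h$ satisfies
$$
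\|h\|_1\le\kappa\,\eta_\pi\eta_q,\qquad
\|h\|_2\le\kappa\min(\eta_\pi,\eta_q),\qquad
\|h\|_\infty\le\min(\kappa,\tfrac12), \tag{5}
$$
where $\|h\|_s^s=\frac12\sum_ap_a|h_a|^s$. Let $R_m^{\rm tr}(\kappa;\eta_\pi,\eta_q)$ be the minimax root mean squared error for $\theta(p)$ in this problem. Let $r_m$ be the ordinary trial minimax risk, for which $h=0$.

**Theorem 2 (Minimax equivalence).** There is a constant $C$, depending only on $\varepsilon$ and $\Lambda$, such that for every $\mathcal P$, $\theta$, $\eta_\pi$, $\eta_q$ and $n\ge C$,
$$
R_{2n}^{\rm tr}(1/256;\eta_\pi,\eta_q)\ \le\ R_n^{\rm obs}(\eta_\pi,\eta_q)\ \le\ R_{\lfloor n/C\rfloor}^{\rm tr}(C;\eta_\pi,\eta_q).
$$

The class (5) is symmetric in the two radii, so the estimator behind the upper bound need not know which fit is better. If either radius is zero, the bounds become $r_{2n}$ and $r_{\lfloor n/C\rfloor}$. Up to a constant factor in sample size, a marginal estimand can therefore be estimated doubly robustly at a given accuracy exactly when a trial can estimate it at that accuracy.

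**Corollary 1 (Explicit rates).**

(i) Let $\mathcal P$ contain all pairs of laws, and suppose $\|\theta(p)-\theta(p')\|\le\frac L2\sum_a\|p_a-p'_a\|_1$. If $\theta$ is not constant, there is $c_\theta>0$ such that
$$
\max\{r_{2n},\,c_\theta\eta_\pi\eta_q\}\le R_n^{\rm obs}(\eta_\pi,\eta_q)\le r_{\lfloor n/C\rfloor}+CL\,\eta_\pi\eta_q .
$$

(ii) Let $\theta(p)=E(Y^1)$ in the model $E|Y^1|^s\le1$, where $s\ge2$. Then
$$
R_n^{\rm obs}(\eta_\pi,\eta_q)\asymp n^{-1/2}+\min(\eta_\pi,\eta_q)\max(\eta_\pi,\eta_q)^{1-2/s}.
$$

Part (i) establishes the optimality of the product rate without differentiability, and without knowledge of $r_n$. Part (ii) shows that both of the first two constraints in (5) matter. Recall that $\eta_q$ measures error in the conditional distribution rather than in the conditional mean.

## 4. Inference under nuisance-model misspecification

### 4.1 Arbitrary tests and confidence sets

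For a trial test $\varphi$ with values in $[0,1]$, compute $\widehat\varphi$ from (4) and reject when $\widehat\varphi>1/2$. For a jointly measurable trial confidence set $\mathcal C$ in any parameter space, let $S_t=I(t\in\mathcal C)$ and define
$$
\widehat{\mathcal C}=\{t:\widehat{S_t}>1/2\}.
$$

**Theorem 3 (Arbitrary inference procedures).** Suppose Assumptions 1 and 2 hold and $m\le n/(8\Gamma)$. Put $d=\frac12(e^{m\chi^2}-1)^{1/2}$, and let $\alpha+d\le1/8$.

(i) If $E_Q\varphi\le\alpha$, the new test rejects with probability at most $\alpha+d$. If $E_Q\varphi\ge1-\alpha$, it rejects with probability at least $1-\alpha-d$.

(ii) If $\mathcal C$ covers $\theta$ with probability at least $1-\alpha$ under $Q$, then $\widehat{\mathcal C}$ covers $\theta$ with probability at least $1-\alpha-d$. For every $\sigma$-finite measure $\lambda$,
$$
E\lambda(\widehat{\mathcal C})\le4E_{\widetilde Q}\lambda(\mathcal C).
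$$

The term $d$ is zero when either fit is correct. It tends to zero when $\chi=o(n^{-1/2})$, for instance when both errors are $o(n^{-1/4})$ in $L_4$. No limiting distribution is needed, so the theorem covers permutation tests, bootstrap intervals, and simultaneous bands whenever they are valid in the trial. The order $n^{-1/2}$ for $\chi$ cannot be increased (Appendix C.1).

### 4.2 The role of outcome overlap

When one fit is exactly correct, a simpler rule needs no outcome overlap. Let $B$ be a positive integer with $n\ge Bm(1+2/\varepsilon)$, and form three collections of trials of size $m$.

1. Keep the covariates of the first $Bm$ records, assign treatment by a fair coin, and draw outcomes from $\widehat q$. This gives $V_1,\ldots,V_B$.
2. Accept each remaining record with probability $\varepsilon/\widehat\pi_A(X)$. The first $Bm$ accepted records give $U_1,\ldots,U_B$.
3. Redraw the outcomes of each $U_b$ from $\widehat q$ to obtain $W_b$.

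Reject if the average of $\varphi(U_b)+\varphi(V_b)-\varphi(W_b)$ exceeds $1/2$. Decide arbitrarily if too few records are accepted.

**Proposition 2 (Without outcome overlap).**

(i) Suppose Assumption 1 holds, and either $\widehat\pi=\pi$ or $\widehat q=q$. The rule above rejects with probability at most $2e^{-B/72}$ if $E_Q\varphi\le1/4$, and at least $1-2e^{-B/72}$ if $E_Q\varphi\ge3/4$.

(ii) There is a sequence of models, scalar estimands and fits with two properties. First, $R^{\rm tr}_{\lfloor n/C\rfloor}(C;1,n^{-1/4})\to0$ for every fixed $C$. Second, no observational estimator is uniformly consistent over the laws with $p\in\mathcal P$, $\pi_a\ge1/3$, and $\widehat q=q$ outside a set of covariate values of probability at most $n^{-1/2}$.

Thus Theorem 2 becomes false if Assumption 2 is dropped and the outcome error is measured only in Hellinger distance.

## 5. Longitudinal ordinal outcomes

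### 5.1 Comparisons of whole trajectories

Liu et al. (2026) leave aside rankings of whole trajectories and data-adaptive visit weights, and they call for sensitivity analyses of the ranking. The following estimands are all Lipschitz in total variation, so Corollary 1(i) applies whenever they are nonconstant:

- the win probability $\iint w\,dp_1dp_0$ for any score $w\in[0,1]$ on pairs of trajectories;
- its infimum or supremum over any family of rankings or visit weights;
- the infimum or supremum of the within-participant win probability $Ew(Y^1,Y^0)$ over couplings of $p_1$ and $p_0$.

For an explicit rate, consider $\theta(p)=\frac12\|p_1-p_0\|_1$ on the $M=K^T$ possible trajectories. Given the two marginal laws, this is the smallest possible proportion of participants whose trajectory is changed by treatment. Jiao et al. (2018) showed that $r_m\asymp\{M/(m\log m)\}^{1/2}$ when $m\gtrsim M/\log M$ and $\log m\lesssim\log M$. For $n$ in that range and fixed $\varepsilon$ and $\Lambda$, Corollary 1 gives
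$$
R_n^{\rm obs}(\eta_\pi,\eta_q)\asymp\Big(\frac{K^T}{n\log n}\Big)^{1/2}+\eta_\pi\eta_q .
$$
Here $c_\theta$ is an absolute constant, because the proof can use laws on two fixed trajectories. Doubly robust estimation is therefore possible with fewer participants than possible trajectories.

### 5.2 Time-varying treatment and dropout

Let $O=(L_0,A_1,L_1,\ldots,A_T,L_T)$, where the finite-valued $A_t$ records treatment and continued follow-up. Let $g_t$ and $q_t$ be the conditional laws of $A_t$ and $L_t$ given the past. The law $Q$ replaces each $g_t$ by a known protocol $g_t^*$. It is the target-trial law under consistency and sequential exchangeability.

Let $\mu_t$ be the law of a record that copies $O$ through $L_t$ and then evolves according to $(g^*,\widehat q)$. Let $\mu_t'$ do the same but copy $O$ only through $A_t$. The longitudinal AIPW transformation (van der Laan and Robins, 2003) is
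$$
\nu_O=\mu_0+\sum_{t=1}^T\Big(\prod_{j\le t}\frac{g_j^*}{\widehat g_j}\Big)(\mu_t-\mu_t'). \tag{6}
$$
Put $s_t=d\widehat q_t/dq_t$ and
$$
D=\sum_{t=1}^T\Big(\prod_{j\le t}\frac{g_j}{\widehat g_j}-1\Big)(1-s_t)\prod_{j>t}s_j .
$$

**Proposition 3 (Longitudinal extension).** Suppose $g_t,\widehat g_t\ge\varepsilon$ wherever $g_t^*>0$, that $\widehat q_t\le\Lambda q_t$, and that $|D|\le1/2$. Then Theorems 1(i) and 3 hold for (6), with $d\widetilde Q/dQ=1+D$, $\chi=\|D\|_2$ and $\Gamma=2(2T+1)^2\Lambda^T\varepsilon^{-2T}$.

## 6. Discussion

Under treatment and outcome overlap, double robustness requires no special structure in the estimand or the estimator. For marginal estimands, the best attainable accuracy is determined by how well a trial tolerates the sampling bias in (5).

The results have several limitations. They use a fitted conditional distribution, and $\Lambda$ may be large for long trajectories. Choosing $m$ requires an upper bound on $\Gamma$. The converse concerns marginal estimands with a baseline treatment, and it is a worst case over covariate spaces and fits.

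Formula (4) can also be expensive. If $S$ depends only on the table $N$ of treatment and outcome counts, then
$$
\widehat S=\binom nm^{-1}\sum_NS(N)\,[x^N]\prod_{i=1}^n\Big\{1+\sum_{a,y}\nu_{O_i}(a,y)\,x_{ay}\Big\},
$$
where the sum is over tables with total $m$ and $[x^N]$ extracts a coefficient. This takes polynomial time for a fixed number of cells. We claim no efficient algorithm for general $S$.

## Appendix A. Doubly robust estimation

### A.1 Proof of Proposition 1

Write $r=1+\delta_\pi$ and $s=1-\delta_q$. Conditioning on $X$ in (1) gives
$$
E\nu_Of=Q\{(s+r-rs)f\}=Q\{(1+\delta_\pi\delta_q)f\}.
$$
This measure has mass one and is at least $Q/2$. Cauchy–Schwarz gives the bound in (2).

The total variation measure $|\nu_O|$ has mass at most $1+1/\varepsilon\le3/(2\varepsilon)$, and
$$
E|\nu_O|\le(s+r+rs)\,Q\le(5\Lambda/\varepsilon)\,\widetilde Q.
$$
Since $(\nu_Of)^2\le(|\nu_O|1)(|\nu_O|f^2)$, inequality (3) holds with $\Gamma=8\Lambda/\varepsilon^2$.

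For the sharper constant, the two terms of $\nu_O^0f$ are orthogonal, so
$$
E(\nu_O^0f)^2=Q\big[\{E_Q(f\mid X)\}^2\big]+Q\Big[\frac{\operatorname{Var}_Q(f\mid X,A^*)}{2\pi_{A^*}(X)}\Big]\le\frac{Qf^2}{2\varepsilon}.
$$
Also,
$$
\nu_Of-\nu_O^0f=\frac12\sum_a(\widehat q_a-q_a)f+\frac{\delta_\pi}{2\pi_A}(f-q_Af)-\frac{(\widehat q_A-q_A)f}{2\widehat\pi_A}.
$$
Conditional Jensen's inequality and overlap therefore give
$$
\|\nu_Of-\nu_O^0f\|_{L_2(P)}\le C'_\varepsilon\big(\|\delta_\pi f\|_2+\|\delta_qf\|_2\big). \tag{7}
$$
If both errors are bounded by $\eta$, the right side is at most $2C'_\varepsilon\eta\|f\|_2$, and $Qf^2\le\widetilde Qf^2/(1-\eta^2)$. The claim follows. ∎

### A.2 A variance inequality for signed kernels

**Lemma 1.** Let $\nu_1,\ldots,\nu_n$ be independent and identically distributed random signed measures of mass one and bounded total variation. Suppose their mean $\widetilde Q$ is a probability measure, $E|\nu_1|$ is at most a constant multiple of $\widetilde Q$, and (3) holds. If $\rho=\Gamma m/n\le1$ and $S\in L_2(\widetilde Q^m)$, then (4) satisfies the conclusions of Theorem 1(i).

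*Proof.* The domination of $E|\nu_1|$ ensures that the integrals below exist almost surely and do not depend on versions. It also justifies Fubini's theorem. By expanding in an orthonormal basis, we may take $S$ scalar. We may also take $S$ symmetric, since symmetrization leaves $\widehat S$ unchanged and does not increase the variance of $S$.

**Step 1: Transforming the Hoeffding decomposition.** Under $\widetilde Q^m$, write
$$
S=\sum_{I\subseteq\{1,\ldots,m\}}f_{|I|}(Z_I),\qquad
\operatorname{Var}_{\widetilde Q}(S)=\sum_{k=1}^m\binom mk\|f_k\|^2 .
$$
Here $f_0=E_{\widetilde Q}S$, and each $f_k$ with $k\ge1$ is symmetric and integrates to zero against $\widetilde Q$ in each argument.

For $I\subseteq\{1,\ldots,n\}$ with $|I|\le m$, put $F_I=\int f_{|I|}\,d\bigotimes_{i\in I}\nu_i$. Each $\nu_i$ has mass one, and a uniformly chosen $m$-subset contains a given $k$-subset with probability $\binom mk/\binom nk$. Hence
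$$
\widehat S=f_0+\sum_{k=1}^m\frac{\binom mk}{\binom nk}\sum_{|I|=k}F_I .
$$

**Step 2: Orthogonality.** If $i\in I$, averaging $F_I$ over $\nu_i$ replaces $\nu_i$ by $\widetilde Q$ and gives zero. The $F_I$ with $I\ne\emptyset$ are therefore centered and pairwise orthogonal. In particular, $E\widehat S=f_0$.

**Step 3: Tensorization.** Apply (3) to one argument at a time, holding the other measures and arguments fixed. This gives $EF_I^2\le\Gamma^k\|f_k\|^2$ for $|I|=k$. Since $\binom mk/\binom nk\le(m/n)^k$,
$$
\operatorname{Var}(\widehat S)\le\sum_{k=1}^m\frac{\binom mk^2}{\binom nk}\Gamma^k\|f_k\|^2
\le\sum_{k=1}^m\rho^k\binom mk\|f_k\|^2\le\rho\operatorname{Var}_{\widetilde Q}(S).\qquad∎
$$

### A.3 Proof of Theorem 1

Part (i) follows from Proposition 1 and Lemma 1, because $Q$ and $\widetilde Q$ have bounded density ratios.

For part (ii), linearity of (4) gives
$$
\widehat S=\theta+\frac1n\sum_i\nu_{O_i}f+\widehat{R_m}.
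$$
By part (i) and Cauchy–Schwarz,
$$
E(\widehat{R_m})^2\le E_{\widetilde Q}R_m^2\le(1+\chi^2)^{m/2}(E_QR_m^4)^{1/2}=o(1/n).
$$
The difference $\nu_Of-\nu_O^0f$ has mean $Q(\delta_\pi\delta_qf)=o(n^{-1/2})$. Its variance tends to zero by (7), since the two errors are bounded and tend to zero in probability. This proves the expansion.

Finally, write the score of an observational submodel as $\ell_X+\ell_A+\ell_Y$, according to the three factors of the likelihood. If $f$ is a trial gradient, the derivative of the estimand is
$$
Q\{f(\ell_X+\ell_Y)\}=E\{(\nu_O^0f)(\ell_X+\ell_A+\ell_Y)\}.
$$
Thus $\nu_O^0f$ is a centered gradient. It is the only one in the nonparametric model. ∎

## Appendix B. Minimax risk

### B.1 Proof of Theorem 2

**Step 1: Upper bound.** Let $\Gamma=8\Lambda/\varepsilon^2$ and $C=12\Gamma^2$. Define a signed measure on outcomes by $\nu_{a,O}f=2\nu_O\{I(A^*=a)f(Y)\}$. It has mass one and mean $\widetilde p_a=(1+h_a)p_a$, where
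$$
h_a(y)=E_Q(\delta_\pi\delta_q\mid A^*=a,Y=y).
$$
Since $|\delta_q|\le\Lambda$ and $|\delta_\pi|\le1/\varepsilon$, Jensen's inequality gives
$$
\|h\|_1\le\eta_\pi\eta_q,\qquad \|h\|_2\le\min(\Lambda\eta_\pi,\eta_q/\varepsilon),\qquad \|h\|_\infty\le\tfrac12 .
$$
So $h$ satisfies (5) with $\kappa=C$.

By (3), $E(\nu_{a,O}f)^2\le2\Gamma\,\widetilde p_af^2$. Divide the sample into $\lfloor n/2\rfloor$ pairs $(O,O')$. The measures $\nu_{1,O}\otimes\nu_{0,O'}$ satisfy Lemma 1 with mean $\widetilde p_1\otimes\widetilde p_0$ and constant $4\Gamma^2$. For $m=\lfloor n/C\rfloor$ we have $4\Gamma^2m\le\lfloor n/2\rfloor$. The lemma therefore converts any biased-trial estimator of finite maximum risk into an observational estimator with no larger maximum risk.

**Step 2: Factoring a sampling bias.** For the lower bound, take any $(p,\widetilde p)$ satisfying (5) with $\kappa=1/256$. Put $g_a=dp_a/d\widetilde p_a-1$. With norms now taken under $\widetilde p$,
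$$
\widetilde p_ag_a=0,\quad \|g\|_1\le\kappa\eta_\pi\eta_q,\quad
\|g\|_2^2\le2\kappa^2\min(\eta_\pi,\eta_q)^2,\quad |g|\le2\kappa .
$$
We claim that there are functions $\xi_a(y)$ and $\zeta_a(y)$ with
$$
\xi\zeta=2g,\qquad |\xi|,|\zeta|\le\tfrac18,\qquad \|\xi\|_2\le\eta_\pi/8,\qquad \|\zeta\|_2\le\eta_q/8. \tag{8}
$$
If a radius is zero, take both functions to be zero. If $0<\eta_\pi\le\eta_q$, set
$$
\zeta=\min\{\tfrac18,(2|g|\eta_q/\eta_\pi)^{1/2}\},\qquad \xi=2g/\zeta,
$$
with $0/0=0$. Then $|\xi|=\max\{16|g|,(2|g|\eta_\pi/\eta_q)^{1/2}\}\le1/8$. Moreover,
$$
\|\zeta\|_2^2\le2\kappa\eta_q^2,\qquad \|\xi\|_2^2\le(512\kappa^2+2\kappa)\eta_\pi^2=\eta_\pi^2/64 .
$$
If $\eta_q<\eta_\pi$, interchange the two roles.

**Step 3: An observational study with target $p$.** Let $X=(y_1,y_1',y_0,y_0',U)$ have independent components, with $y_a,y_a'\sim\widetilde p_a$ and $U$ uniform on $[0,1]$. Take $\widehat\pi_a=1/2$, and let $\widehat q_a$ choose $y_a$ or $y_a'$ with equal probabilities. This covariate space and these fits do not depend on $(p,\widetilde p)$.

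Divide $[0,1]$ into $4N$ equal intervals. Assign each sign pair $(\sigma_1,\sigma_0)\in\{-1,1\}^2$ to exactly $N$ of them. Evaluate the signs at $U$, evaluate $\xi_a$ and $\zeta_a$ at $y_a$, and define
$$
\pi_a=\tfrac12(1+\xi_a\sigma_a-\xi_{1-a}\sigma_{1-a}),\qquad v_a=\zeta_a(\xi_a-\sigma_a).
$$
Let $q_a$ choose $y_a$ with probability $(1+v_a)/2$, and $y_a'$ otherwise.

By (8), $\pi_a\in[3/8,5/8]$ and $e_\pi^2=2\|\xi\|_2^2\le\eta_\pi^2$. Also,
$$
|\delta_q|\le\frac{|v_a|}{1-|v_a|}\le2|\zeta_a|\le\tfrac14 .
$$
Thus $e_q\le\eta_q$, and Assumption 2 holds.

Averaging over $U$ turns $v_a$ into $2g_a(y_a)$. For bounded $f$, it follows that
$$
Ef(Y^a)=\widetilde p_af+E[g_a(y_a)\{f(y_a)-f(y_a')\}]=p_af .
$$
Every balanced assignment of signs therefore gives an admissible law whose estimand is exactly $\theta(p)$.

**Step 4: Simulation from the biased trial.** Choose the balanced assignment uniformly at random, and let $N\to\infty$ with $n$ fixed. With probability tending to one, the $n$ values of $U$ fall in distinct intervals. Their sign pairs are then a sample without replacement, whose law tends to that of independent uniform pairs.

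For a uniform sign pair, $E_\sigma\pi_a=1/2$ and $E_\sigma(\pi_av_a)=0$. The mixture law of the sample therefore converges in total variation to $P_\circ^n$. Here $P_\circ$ has the covariate law above and has $\widehat\pi$ and $\widehat q$ as its true nuisance functions.

Let $\widehat\theta$ have maximum root mean squared error $R$ for these fits. Truncate the loss, let $N\to\infty$, and remove the truncation by monotone convergence. This gives
$$
E_{P_\circ}\|\widehat\theta-\theta(p)\|^2\le R^2 .
$$
A sample from $P_\circ^n$ can be generated from $2n$ draws from each $\widetilde p_a$, by a rule that does not depend on $(p,\widetilde p)$. Applying $\widehat\theta$ to it gives a biased-trial estimator with maximum risk at most $R$. ∎

### B.2 Proof of Corollary 1

We use one observation in both parts. Suppose $p,\widetilde p\in\mathcal P$ satisfy (5). The targets $\theta(p)$ and $\theta(\widetilde p)$ are then compatible with the same data law, so the biased-trial risk is at least $\|\theta(p)-\theta(\widetilde p)\|/2$. It is also at least $r_m$.

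For (i), the upper bound follows by estimating $\theta(\widetilde p)$ and using the Lipschitz property. For the lower bound, take a segment $p^t=(1-t)p+tp'$ whose endpoints have different values of $\theta$. By continuity, $\theta(p^\tau)\ne\theta(p^{1-\tau})$ for some $\tau\in(0,1/2)$. For $t,t'\in[\tau,1-\tau]$,
$$
|dp_a^{t'}/dp_a^t-1|\le|t-t'|/\tau .
$$
If $\eta_\pi\eta_q>0$, divide this interval into $\lceil256/(\tau\eta_\pi\eta_q)\rceil$ equal steps. Each step satisfies (5) with $\kappa=1/256$, and one of them changes $\theta$ by at least a constant multiple of $\eta_\pi\eta_q$.

For (ii), write $\eta_-\le\eta_+$ for the ordered radii. The sample mean has variance at most $3/(2m)$. By Hölder's inequality and interpolation, its bias is at most
$$
2\|h\|_1^{1-2/s}\|h\|_2^{2/s}\lesssim\eta_-\eta_+^{1-2/s}.
$$
For the lower bound, $r_m\gtrsim m^{-1/2}$ already holds in a Bernoulli submodel. If $\eta_->0$, let $p_1$ put mass $\eta_+^2/2$ at each of $\pm\eta_+^{-2/s}$ and the rest at zero. Take $h_0=0$ and $h_1(y)=\eta_-\operatorname{sign}(y)/(256\eta_+)$. Then (5) holds, both laws belong to the model, and their means differ by $\eta_-\eta_+^{1-2/s}/256$. ∎

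## Appendix C. Inference

### C.1 Proof of Theorem 3

Let $S\in[0,1]$ and $\mu=E_{\widetilde Q}S$. Theorem 1 gives $E\widehat S^2\le\mu^2+\rho\mu(1-\mu)$, with $\rho\le1/8$. By Markov's inequality,
$$
P(\widehat S\ge\tfrac12)\le4\mu\quad\text{always},\qquad
P(\widehat S\ge\tfrac12)\le\mu\quad\text{if }\mu\le\tfrac18. \tag{9}
$$
The chi-square divergence of $\widetilde Q^m$ from $Q^m$ is $(1+\chi^2)^m-1$. Hence $|\mu-E_QS|\le d$.

Apply the second bound in (9) to $\varphi$, to $1-\varphi$, and to $1-S_\theta$, using $\widehat{1-S}=1-\widehat S$. This proves the error and coverage statements. For the size bound, apply the first bound in (9) to $S_t$ and integrate over $t$. ∎

To see that the order of $\chi$ is sharp, use Appendix B.1 with $\widetilde p_a$ uniform on $\{-1,1\}$, $\xi_a(y)=\eta y$ and $\zeta_a=\eta\le1/8$. Then $\chi\le4\eta^2$, and the means under $p_a$ and $\widetilde p_a$ differ by $\eta^2/2$. If $\sqrt n\,\eta^2\to\infty$, a trial of size proportional to $n$ distinguishes these targets with vanishing errors. By Step 4, no observational test does so uniformly.

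### C.2 Proof of Proposition 2

**Part (i).** Accepted records are independent, with law proportional to $(1+\delta_\pi)Q$. If $\widehat\pi=\pi$, then $U_b\sim Q^m$, and $V_b$ and $W_b$ have the same law. If $\widehat q=q$, then $V_b\sim Q^m$, and $U_b$ and $W_b$ have the same law.

In either case, the $B$ summands are independent, lie in $[-1,2]$, and have mean $E_Q\varphi$. Hoeffding's inequality bounds the probability of a one-sided deviation of $1/4$ by $e^{-B/72}$. The expected number of accepted records is at least $2Bm$, so too few are accepted with probability at most $e^{-Bm/4}$.

**Part (ii).** We let frequent covariate values mask coincidences among rare ones, an idea from closeness testing (Batu et al., 2013). Let $J=\lceil n^{1.9}\rceil$, with outcomes in $\{0,\ldots,J\}$. In the model, $Y^0=0$ and $p_1(j)\le2/J$ for $j\ge1$. The estimand is $\theta(p)=J\sum_{j\ge1}p_1(j)^2$.

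In the biased trial, use the U-statistic with kernel $J\,I(y=y'\ne0)$ in the treated arm. Its variance is $O(1/m+J/m^2)$ and its bias is $O(\|h\|_1)$. Its risk therefore tends to zero.

For the observational problem, let $X\in\{1,\ldots,J\}$ and $\widehat\pi_a=1/2$. Let $\widehat q_0$ be correct, and let $\widehat q_1(\cdot\mid j)$ be the point mass at $j$. Put $\lambda=n/J$ and $w=\sqrt n/J$. For $\tau\in\{0,1/2\}$, define a prior independently over $j$:

- With probability $w$, the treated and control intensities at $j$ are both $1/2$, and $Y^1=0$.
- Otherwise, they are $\lambda$ and $\lambda(1+\tau\sigma_j)$ for a uniform sign $\sigma_j$, and $Y^1=j$.

Normalize the intensities to obtain $P$. With prior probability tending to one, the total intensity is $(2+o(1))n$ and $P$ satisfies the stated restrictions. Moreover, $\theta\to1+\tau^2/4$ in probability.

Draw independent Poisson counts with these intensities, which supplies at least $n$ records with probability tending to one. Consider the probability of $k$ treated and $l$ control records at $j$, with their outcomes. The two priors differ only in the second case above, where the first-order term in $\sigma_j$ cancels. The difference is thus at most a constant times $\lambda^k(2\lambda)^{\max(l,2)}/(k!\,l!)$.

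Under $\tau=0$, each affected configuration has probability at least a constant times $\lambda^{k+l}/(k!\,l!)$. When $k=0$, no treated outcome reveals which case applies, so its probability is also at least $we^{-1}2^{-l}/l!$. Use the latter bound when $k=0$ and $l\ge2$, and the former otherwise. The chi-square divergence per covariate value is then $O(\lambda^3+\lambda^4/w)$.

Since $J(\lambda^3+\lambda^4/w)=O(n^{3.5}/J^2)\to0$, the two mixtures merge in total variation. Their estimands tend to $1$ and $17/16$, so uniform consistency is impossible. ∎

## Appendix D. Proof of Proposition 3

Put $G_t=\prod_{j\le t}g_j/\widehat g_j$ and $H_t=\prod_{j\ge t}s_j$, with $H_{T+1}=1$. Factoring the likelihood shows that $E\mu_0$ has $Q$-density $H_1$. The weighted terms $\mu_t$ and $\mu_t'$ in (6) have mean densities $G_tH_{t+1}$ and $G_tH_t$. Since $H_1+\sum_t(H_{t+1}-H_t)=1$,
$$
\frac{d\widetilde Q}{dQ}=H_1+\sum_tG_t(H_{t+1}-H_t)=1+D .
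$$
The measure $|\nu_O|$ has mass at most $(2T+1)\varepsilon^{-T}$. Its mean is at most $(2T+1)\varepsilon^{-T}\Lambda^TQ$, and $Q\le2\widetilde Q$. Cauchy–Schwarz gives (3) with the stated $\Gamma$. Lemma 1 and the proof of Theorem 3 now apply unchanged. ∎
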